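# Diagonalized versus Standard Attention for Individualized Regression: Separations for Any Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized regression, the response depends on a latent row of a matrix covariate, and this row changes between observations. Diagonalized attention locates it by applying softmax to the diagonal of the query–key matrix. Standard self-attention computes the same diagonal, so one might expect enough standard heads to do the same job. We prove that they cannot. We compare one diagonalized head, which returns the longest row, with a standard layer having any number of full-rank heads and arbitrary real query–key matrices. The size of the layer is the total norm of its value vectors.

For $p$ independent Gaussian rows in dimension $d$ with a common background law, the layer can require size $d^{\Omega(\log p)}$ to explain a fixed fraction of the signal. With heterogeneous variances, it requires size $\exp(d^{\Omega(1)})$. With dependent rows, no size suffices. In the first model we also determine what layers of polynomial size can detect. They detect a change in the shape of the covariance at the optimal order of signal strength, but need an exponentially stronger signal to detect a change in its scale.

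## 1 Introduction

A sentence or an image is often encoded as a matrix with one row per token or patch. The response may depend on very few rows, whose positions are unobserved and vary between samples. A predictor must then locate the relevant rows before regressing on them.

Peng, Lin, Wang and Feng (2026) proposed diagonalized attention for this problem. It keeps only the diagonal of the query–key matrix and normalizes it across rows. They showed that one head can localize the active row under a score-gap condition, even when the other rows are heterogeneous and dependent. In their experiments it predicts far better than standard attention. Their theory does not say whether the change of architecture is necessary. The standard score matrix contains the diagonal, so the observed gap could come from poor optimization or too few heads.

Earlier comparisons do not settle this question. Marion et al. (2025) introduced single-location regression, and Duranthon et al. (2025) showed that softmax attention outperforms linear attention on it. Mousavi-Hosseini et al. (2025) separated Transformers from feedforward and recurrent networks. Among lower bounds for softmax attention itself, Sanford, Hsu and Telgarsky (2023) prove polynomial bounds under finite precision, and Hsu and Xu (2026) relate the number of heads to the threshold degree of Boolean targets. The closest work is that of Amsel, Yehudai and Bruna (2024), who show that low-rank heads cannot efficiently replace a full-rank head. Here the heads have full rank, so a different obstruction is needed.

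We prove three separations, all for the same diagonalized head.

1. With independent Gaussian rows and a common background, a standard layer needs superpolynomial size.
2. With heterogeneous Gaussian rows, it needs size $\exp(d^{\Omega(1)})$. One version of this bound also allows positional encodings, attention sinks and residual connections.
3. With dependent rows, every standard layer fails, whatever its number of heads and its weights.

The Gaussian bounds rest on the fact that the average response of a standard head is nearly analytic in the lengths of the rows, uniformly over its query–key matrix. The reduction from a shallow network to a low-degree polynomial is in the spirit of the depth separations of Eldan and Shamir (2016) and Daniely (2017). Our test functions adapt the low-degree likelihood ratio (Kunisky, Wein and Bandeira, 2019). The new difficulty is that a head sees the length of its own query exactly, and softmax couples that query to all $p$ rows. The third bound uses the classical additivity of cumulant generating functions under convolution, which gives an exact identity satisfied by every standard head.

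Section 2 describes the model and Section 3 the two architectures. Section 4 states the results. All proofs are in the supplementary material.

**Notation.** We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F,\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm. Throughout, $p,d\ge3$ and $L=\log(pd)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Individualized regression

### 2.1 The model with one latent row

Let $X\in\mathbb R^{p\times d}$ have rows $x_1,\dots,x_p$, and let $J\in[p]$ be the latent active index. For a unit vector $\beta$, put $y_k=\langle\beta,x_k\rangle$. The response is $y=y_J+\xi$, where $\xi$ is independent centered noise. We assess a predictor $F$ by the fraction of the signal that it explains:

$$
\mathrm{EV}(F)=1-\frac{\mathbb E\{F(X)-y_J\}^2}{\mathbb E y_J^2}
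=\frac{2\,\mathbb E[y_JF]-\mathbb EF^2}{\mathbb Ey_J^2}. \tag{1}
$$

Here $\mathbb E\{F(X)-y_J\}^2$ is the excess risk over an oracle that knows $J$. The oracle has $\mathrm{EV}=1$ and the zero predictor has $\mathrm{EV}=0$. We allow $F$ to be chosen with full knowledge of $\beta$ and the model. Our lower bounds therefore hold for every training method and sample size.

### 2.2 Three kinds of background

**Example 1 (Common background).** The index $J$ is uniform. Given $J$, the rows are independent, with

$$
x_J\sim N(0,e^{2\epsilon}S),\qquad x_k\sim N(0,I_d)\quad(k\ne J).
$$

Here $S=I_d+\Delta$, $\operatorname{tr}\Delta=0$, $\|\Delta\|_{\rm op}\le1/20$ and $0\le\epsilon\le1/20$. We call

$$
\mu^2=\epsilon^2d,\qquad \nu^2=\|\Delta\|_F^2
$$

the *scale signal* and the *shape signal*. A general background covariance can be reduced to $I_d$ by whitening.

**Example 2 (Heterogeneous background).** For $u\in\mathbb R^p$, let $\mathbb P_u$ be the law of independent rows $x_k\sim N(0,e^{2u_k}I_d)$. Let $\mathcal U_\epsilon$ consist of those $u\in[-1,1]^p$ whose largest coordinate exceeds all others by at least $\epsilon$. That coordinate is the active index. Let $\mathcal U^0_\epsilon\subset\mathcal U_\epsilon$ be the subset on which the largest coordinate equals $\epsilon$. On $\mathcal U_\epsilon^0$, the active law is fixed and only the inactive laws vary. We write $\mathrm{EV}_u$ for (1) under $\mathbb P_u$.

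**Example 3 (Additive embeddings).** Each row is a sum of attribute vectors, and every combination occurs. That is, for finite multisets $A_0,\dots,A_m\subset\mathbb R^d$, the rows are the vectors $a_0+\dots+a_m$ with $a_i\in A_i$, listed in uniformly random order. Such rows are strongly dependent.

## 3 Standard attention and diagonalized attention

### 3.1 Standard attention

A *standard layer* with $R$ heads and a linear readout is

$$
F(X)=\sum_{h=1}^R\sum_{j=1}^p\left\langle v_{hj},\
\frac{\sum_k \exp(x_j^\top W_hx_k)\,x_k}{\sum_k\exp(x_j^\top W_hx_k)}\right\rangle , \tag{2}
$$

where $W_h\in\mathbb R^{d\times d}$ and $v_{hj}\in\mathbb R^d$. This is the baseline of Peng et al. (2026), with the factor $d^{-1/2}$ absorbed into $W_h$.

The *size* of the layer is $\sum_{h,j}|v_{hj}|$, and $B\ge1$ always denotes a bound on it. Polynomially many heads with polynomially bounded values give polynomial size. The matrices $W_h$ are never restricted.

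One result covers a larger class. A *row-local layer of width $r\ge1$ and size $B$* is a finite sum $F=\sum_\alpha F_\alpha$ with two properties.

* Each $F_\alpha$ has a query index $j$. It is a measurable function of $x_j$ and of the projections of the other rows $x_k$ onto subspaces $E_{\alpha k}(x_j)$ of dimension at most $r$.
* $|F_\alpha(X)|\le b_\alpha(1+\max_k|x_k|)$, where $\sum_\alpha b_\alpha\le B$.

A standard layer has width 2, since query $j$ uses only $\langle W_h^\top x_j,x_k\rangle$ and $\langle v_{hj},x_k\rangle$. Biases, additive or rotary positional encodings, masks, sinks and residual connections keep the width at 2. Applying a Lipschitz feedforward network to each row, after $R$ heads of value dimension $d_v$, gives width $R(d_v+1)$.

### 3.2 Diagonalized attention

A *diagonalized head* is

$$
F(X)=\sum_{j=1}^p\kappa_j\langle v,x_j\rangle,\qquad
\kappa_j=\frac{\exp(x_j^\top Wx_j)}{\sum_k\exp(x_k^\top Wx_k)} . \tag{3}
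$$

We write $F^\star$ for the head with $W=4(\log p)I_d$ and $v=\beta$. It selects the longest row. The softmax in (3) compares diagonal scores with one another, whereas each softmax in (2) contains only one diagonal score.

## 4 Separating standard from diagonalized attention

### 4.1 A common background: shape and scale

We begin with what the two architectures can achieve. The absolute constant $C_0$ below is fixed for the rest of the paper.

**Theorem 4.1 (Constructions).** *Consider Example 1.*

*(a) If $\max(\mu^2,\nu^2)\ge C_0\log p$, some diagonalized head has $\mathrm{EV}\ge1-C/p$. If $\mu^2\ge C_0\log p$, this head can be taken to be $F^\star$.*

*(b) If $\nu^2\ge C_0\log p$, some standard layer with two heads and size at most $4p$ has $\mathrm{EV}\ge1-Cp^{-1/2}$.*

In part (b), one head makes every inactive row attend to itself, and a second head cancels these outputs. Subtracting attention maps to remove background also underlies the differential Transformer of Ye et al. (2025). This construction uses only the shape signal. The next theorem shows that the restriction is unavoidable.

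**Theorem 4.2 (Lower bound for any number of heads).** *Consider Example 1. Every square-integrable predictor has $\mathrm{EV}\le Ce^{C(\mu^2+\nu^2)}/p$. Moreover, for every integer $D\ge1$, every standard layer of size at most $B$ satisfies*

$$
\mathrm{EV}(F)\le\Big(C+\frac{C\mu^2}{D}\Big)^{D}
\left\{\frac{e^{C\nu^2}}{p}+pB\,(CL^2\epsilon)^D\right\}. \tag{4}
$$

The first assertion shows that the condition in Theorem 4.1(a) is optimal up to a constant. In (4), the shape signal enters exponentially, while the scale signal enters only through a polynomial.

**Corollary 4.3 (Superpolynomial separation).** *There is an absolute $c_0>0$ such that the following hold when $p\to\infty$ and $\nu^2\le c_0\log p$.*

*(a) If $p,B\le d^K$ for a fixed $K$ and $\mu^2\le p^{o(1)}$, every standard layer of size at most $B$ has $\mathrm{EV}\le o(1)$.*

*(b) If $\mu^2\le A\log p$ for a fixed $A$ and $d\ge L^{20}$, there is $c_A>0$ such that, for large $p$, every standard layer of size at most $d^{\,c_A\log p}$ has $\mathrm{EV}\le2p^{-1/2}$.*

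Thus, for $p\le d^K$ and $\mu^2\le p^{o(1)}$, both thresholds are known up to constants. One diagonalized head succeeds exactly when $\mu^2+\nu^2\gtrsim\log p$. A standard layer of polynomial size succeeds exactly when $\nu^2\gtrsim\log p$. To use scale alone, such a layer needs $\mu^2\ge p^{\Omega(1)}$, compared with order $\log p$ for $F^\star$.

**Remark 4.1 (Relation to the score-gap theory).** Take $\Delta=0$ and let $\mu^2$ be a large multiple of $\log p$. This instance satisfies the score-gap and concentration conditions of Peng et al. (2026, Theorem 4.4), and their covariance construction gives a multiple of $I_d$. Their simulations also use proportional covariances, although our asymptotic bounds do not cover their numerical settings.

### 4.2 A heterogeneous background

When the background varies between observations, one predictor must work for a whole family of laws.

**Theorem 4.4 (Exponential separation).** *Consider Example 2 with $1/d\le\epsilon\le1/20$. If $\epsilon^2d\ge C_0\log p$, then $\mathrm{EV}_u(F^\star)\ge1-C/p$ for every $u\in\mathcal U_\epsilon$. In contrast:*

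*(a) Every standard layer of size at most $B$ satisfies*

$$
\inf_{u\in\mathcal U_\epsilon^0}\mathrm{EV}_u(F)\le C\big\{p^{-1/2}+\epsilon L^2\log^2(pB)\big\}.
$$

*(b) For every integer $2\le m\le p$, every row-local layer of width $r$ and size $B$ satisfies*

$$
\inf_{u\in\mathcal U_\epsilon}\mathrm{EV}_u(F)\le C\big\{m^{-1/2}+\epsilon\,(rm+\log(pdB))\big\}.
$$

To read these bounds, take $\epsilon^2d=C_0\log p$, let $p\to\infty$ with $p\le d^K$, and require a fixed positive explained fraction.

Part (a) then forces $B\ge\exp(d^{1/4-o(1)})$. Its family has a common active law, independent rows and a uniform score gap, so it lies entirely within the framework of Peng et al. (2026).

Part (b) also lets the active variance vary. It forces $r+\log B\gtrsim\sqrt{d/\log p}$. All the width-2 variants listed in Section 3.1 therefore need size $\exp(d^{1/2-o(1)})$.

### 4.3 A dependent background

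The preceding bounds leave open whether a sufficiently large layer always works. It does not.

**Theorem 4.5 (No size suffices).** *Let $m\ge1$, let $4^m$ divide $p$, and let $d\ge2m+2$. There is a distribution of the form in Example 3 with the following properties.*

* *All entries of $X$ lie in $\{-2,\dots,2\}$.*
* *The squared length of the active row always exceeds that of every other row by at least one.*
* *$\mathrm{EV}(F^\star)\ge1-4p^{-6}$.*
* *Every standard layer, with any number of heads and any real weights, has*

$$
\mathrm{EV}(F)\le\Big(1+\frac m3\Big)\Big(\frac34\Big)^m .
$$

For $p=4^m$, the bound is $O(p^{-1/5})$. Already for $p=16$ and $d=6$, it shows that $F^\star$ is not a pointwise limit of standard layers. The proof still applies when the queries and readout vectors are arbitrary functions of the querying row.

**Remark 4.2 (Scope).** In Theorems 4.4(b) and 4.5, the level of the active score varies between observations. The score-gap conditions hold for each observation, given its latent parameters.

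All results concern one attention layer with linear keys and values. A preceding layer that computes $|x_j|^2$ removes the obstruction, so diagonalization can be viewed as saving a layer. We do not claim that the size bounds in Sections 4.1 and 4.2 are optimal.

---

# Supplementary material

Section S1 collects standard tools and proves the constructions. Section S2 establishes the analytic property of standard heads. Sections S3, S4 and S5 prove the lower bounds for common, heterogeneous and dependent backgrounds.

## S1 Preliminaries and proofs for the constructions

### S1.1 Standard tools

*Hanson–Wright inequality* (Rudelson and Vershynin, 2013). For a standard Gaussian vector $z$,

$$
\mathbb P(|z^\top Mz-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|_F^2,\ t/\|M\|_{\rm op})\}.
$$

This covers bilinear forms in two independent rows, by stacking the rows.

*Gumbel-max identity.* If the $G_k$ are independent with density $\gamma(g)=\exp(-g-e^{-g})$, then index $k$ maximizes $s_k+G_k$ with probability $e^{s_k}/\sum_le^{s_l}$.

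*Gaussian scale changes.* Put $\ell_\theta(z)=\exp\{-\theta+(1-e^{-2\theta})z^2/2\}$. For real $\theta$, this is the density of $N(0,e^{2\theta})$ relative to $N(0,1)$. For complex $|\theta|\le1/10$ and $Z\sim N(0,1)$,

$$
\mathbb E|\ell_\theta(Z)|^4=e^{-4\operatorname{Re}\theta}\,(4\operatorname{Re}e^{-2\theta}-3)^{-1/2}\le e^{C|\theta|^2}. \tag{S1}
$$

The inequality holds because the first-order terms in the logarithm cancel.

*Taylor approximation.* If $g$ is holomorphic and bounded by $M$ on $|w|\le\rho$, its Taylor polynomial $P$ of degree $N$ satisfies

$$
|g(w)-P(w)|\le2M(|w|/\rho)^{N+1}\qquad(|w|\le\rho/2). \tag{S2}
$$

*Symmetrization.* Averaging a layer over all row permutations preserves its class and its size bound. In (2), it makes $v_{hj}$ independent of $j$. By convexity, it does not decrease $\mathrm{EV}$ under a permutation-invariant law, or the infimum of $\mathrm{EV}$ over a permutation-invariant family.

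**Lemma S1.1.** *Let $P$ be a real polynomial of degree at most $N$, where $N\ge1$.*

*(i) If $|P|\le K$ on $[-a,0]$ and $4\epsilon N^2\le a$, then $|P(\epsilon)-P(0)|\le4K\epsilon N^2/a$.*

*(ii) If $|P|\le K$ on $[-a,a]\setminus(0,2\epsilon)$ and $8\epsilon N\le a$, then $|P(2\epsilon)-P(0)|\le8K\epsilon N/a$.*

*Proof.* We use the classical inequalities of Markov and Bernstein (see Borwein and Erdélyi, 1995). In (i), let $M=\max_{[-a,\epsilon]}|P|$. Markov's inequality gives $|P'|\le2N^2M/a$ on this interval. In (ii), let $M=\max_{[-a,a]}|P|$. Bernstein's inequality gives

$$
|P'(w)|\le \frac{NM}{\sqrt{a^2-w^2}}\le\frac{2NM}a\qquad(0\le w\le2\epsilon).
$$

In both cases, integrating across the gap gives $M\le K+M/2$. Hence $M\le2K$, and a second integration proves the claims. ∎

### S1.2 The diagonalized head

Suppose that the rows are Gaussian given $J$, with covariances bounded in operator norm. Suppose also that, with probability at least $1-p^{-8}$, the active score in (3) exceeds all others by $4\log p$. On this event, $1-\kappa_J\le p^{-3}$. With $v=\beta$ we always have

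$$
|F-y_J|\le2(1-\kappa_J)\max_k|y_k|.
$$

Since $\mathbb E\max_ky_k^4\le C\log^2p$, Cauchy–Schwarz gives $\mathbb E(F-y_J)^2\le C/p$.

It remains to verify the gap. In Examples 1 and 2, the expected squared length of the active row exceeds the others by at least $c\epsilon d$. By Hanson–Wright, half of this gap survives with probability at least $1-2pe^{-c\epsilon^2d}$. When $\epsilon^2d\ge C_0\log p$, the surviving gap is at least one, which suffices for $F^\star$.

If instead $\nu^2\ge C_0\log p$ in Example 1, take $W=\Delta$. Inactive scores have mean zero, and the active score has mean $e^{2\epsilon}\nu^2$. All deviations are at most $\nu^2/4$ with probability at least $1-2pe^{-c\nu^2}$.

This proves Theorem 4.1(a) and the first assertion of Theorem 4.4.

### S1.3 Two standard heads

*Proof of Theorem 4.1(b).* Put

$$
W=10(\log p)\Big(\frac{I_d}{d}-\frac{\Delta}{\nu^2}\Big),\qquad v=(I_d-W)^{-1}\beta .
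$$

Then $\operatorname{tr}W=10\log p$ and $\operatorname{tr}(WS)=0$. Since $C_0\log p\le\nu^2\le d$,

$$
\|W\|_F^2\le200(\log p)/C_0,\qquad\|W\|_{\rm op}\le20/C_0.
$$

In particular, $|v|\le2$ for large $C_0$.

The first head has $W_1=0$ and $v_{1j}=v$, so it outputs $\sum_j\langle v,x_j\rangle$. The second has $W_2=W$ and $v_{2j}=-v$. If $o_j$ is the attention output of the second head at query $j$, then $F=\sum_j\langle v,x_j-o_j\rangle$.

Let $q=Wx_J$. For large $C_0$, Hanson–Wright gives an event of probability at least $1-p^{-8}$ on which $|q|^2\le0.1\log p$ and all $p^2$ scores are within $0.1\log p$ of their means given $J$. On this event, each inactive row gives itself weight at least $1-p^{-8}$. As $\langle v,x_J-q\rangle=y_J$, we obtain

$$
F-y_J=-\frac{\sum_ke^{\langle q,x_k\rangle}\langle v,x_k-q\rangle}{\sum_ke^{\langle q,x_k\rangle}}
+O\Big(p^{-7}\max_k|\langle v,x_k\rangle|\Big).
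$$

The denominator is at least $p^{0.9}$, and the term $k=J$ contributes at most $p^{-0.8}|y_J|$. Given $J$ and $x_J$, the other numerator terms are independent and centered. When $|q|^2\le0.1\log p$, each has second moment

$$
e^{2|q|^2}(|v|^2+\langle v,q\rangle^2)\le Cp^{0.2}\log p .
$$

The event therefore contributes at most $Cp^{-0.6}\log p$ to the mean squared error. Off the event, use $|F|\le2p\max_k|\langle v,x_k\rangle|$ and Cauchy–Schwarz, which give a contribution of at most $Cp^{-2}\log p$. ∎

## S2 Analytic dependence on the row scales

**Lemma S2.1.** *Let $S$ be as in Example 1. Let $z_1\sim N(0,S)$ and $z_2,\dots,z_p\sim N(0,I_d)$ be independent. Put $x_k=e^{u_k}z_k$, where $u_k=0$ for $k\ge3$. For a standard layer of size at most $B$, define*

$$
\phi(u_1,u_2)=\mathbb E[y_1F(X)].
$$

*There is a function $\tilde\phi$, holomorphic on $|u_1|,|u_2|\le\rho:=c/L^2$, such that*

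$$
|\tilde\phi|\le CpB\ \text{ on this polydisc},\qquad
|\phi-\tilde\phi|\le CpBe^{-pd}\ \text{ at its real points}.
$$

*Moreover, $\tilde\phi$ is real at real points.*

*Proof.* By linearity, it suffices to treat one term of (2). Let it have query $j$, matrix $W$ and unit value vector $v$.

*Step 1: moving the parameters into densities.* Condition on $z_j$. Let $q=W^\top z_j$, and let $\Pi$ project onto a three-dimensional subspace containing $q$, $v$ and $\beta$. With independent Gumbel variables $G_k$, put

$$
w_k=e^{-u_j}\Pi x_k,\qquad g_k=e^{-2u_j}G_k,\qquad Y_k=\langle q,w_k\rangle+g_k .
$$

Then $x_j^\top Wx_k+G_k=e^{2u_j}Y_k$. By the Gumbel-max identity, the conditional contribution to $\phi$ is

$$
e^{2u_j}\sum_{k=1}^p\mathbb E\big[\langle\beta,w_1\rangle\langle v,w_k\rangle\,
\mathbf 1\{Y_l\le Y_k\text{ for all }l\}\big]. \tag{S3}
$$

The vector $w_j=\Pi z_j$ is fixed. All other variables are independent, and the integrand does not involve $u$. The parameter $u$ only rescales $w_k$ by $e^{\theta}$ and $g_k$ by $e^{\theta'}$, where $\theta=u_k-u_j$ and $\theta'=-2u_j$.

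We restrict every $g_k$ to $(-2L,\infty)$. For a row $l\notin\{1,j\}$, the restricted density is

$$
f_u(w,g)=e^{-3\theta}\varphi(e^{-\theta}w)\;e^{-\theta'}\gamma(e^{-\theta'}g)\,\mathbf 1\{g>-2L\},
$$

where $\varphi(w)=(2\pi)^{-3/2}e^{-w^\top w/2}$. If $j\ne1$, row 1 has the same form with a covariance within $1/20$ of $I_3$. Row $j$ has only the Gumbel factor.

These formulas are holomorphic in $u$. Define $\tilde\phi$ by inserting them into (S3) and averaging over $z_j$.

*Step 2: the truncation and an envelope.* For small $c$, we have $|(e^{-\theta'}-1)g|\le1/10$ whenever $|g|\le2L$. The Gaussian factor integrates to one, also for complex $\theta$. Integrating the Gumbel factor exactly gives

$$
\Big|1-\int f_u\Big|=\big|\exp(-e^{2Le^{-\theta'}})\big|\le e^{-(pd)^2/2}\le e^{-pd}/p. \tag{S4}
$$

For real $u$, the $g_k$ are independent of the $w_k$. A union bound therefore shows that truncation changes the average of (S3) by at most $Cpe^{-pd}$.

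Treating $g\ge0$ and $-2L<g<0$ separately also gives, throughout the polydisc,

$$
|f_u(w,g)|\le\bar f(w,g):=C\exp\{-|w|^2/4-g/2-e^{-g}/4\}. \tag{S5}
$$

The same envelope holds for row 1, and its Gumbel part holds for row $j$. Dominated convergence shows that $\tilde\phi$ is holomorphic.

*Step 3: avoiding a factor $C^p$.* We claim that, for every measurable set $T$,

$$
\Big|\int_Tf_u\Big|\le1+\frac1p. \tag{S6}
$$

Choose an absolute constant $A$ so large that $\bar f$ has mass at most $1/(8p)$ outside the region

$$
|w|^2\le AL,\qquad-\log(AL)\le g\le AL.
$$

Inside this region, wherever $f_0>0$, direct substitution gives $|\log(f_u/f_0)|\le C\rho(AL)^2$. Decreasing $c$ if necessary, we obtain $|f_u-f_0|\le f_0/2$ there. Hence, by (S4),

$$
\begin{aligned}
\Big|\int_Tf_u\Big|
&\le e^{-pd}+1-\int_{T^c}f_0+\int_{T^c}|f_u-f_0|\\
&\le e^{-pd}+1-\frac12\int_{T^c}f_0+\frac1{4p}.
\end{aligned}
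$$

This proves (S6).

Now fix $k$ in (S3), and fix the variables of rows $1,j,k$. Each remaining row is integrated separately over the set $\{Y_l\le Y_k\}$. By (S6), the product of these integrals has modulus at most $e$. Integrating the exceptional rows against (S5) bounds the $k$th summand by

$$
C(1+|\langle\beta,z_j\rangle|)(1+|\langle v,z_j\rangle|).
$$

Averaging over $z_j$ and summing over $k$ gives the bound $Cp$. ∎

## S3 Proofs for the common background

### S3.1 Proof of Theorem 4.2

Let $\mathbb P_i$ be the law given $J=i$, with expectation $\mathbb E_i$. For $j\ne i$ and $0\le w\le\epsilon$, let $\mathbb Q^{ji}_w$ have independent rows

$$
x_j\sim N(0,e^{2w}S),\qquad x_i\sim N(0,e^{2(\epsilon-w)}I_d),
$$

with all other rows standard Gaussian. Thus $\mathbb Q^{ji}_\epsilon=\mathbb P_j$. Define

$$
\Lambda^{ji}_w=\frac{d\mathbb Q^{ji}_w}{d\mathbb P_i},\qquad
g_{ji}(w)=\mathbb E_i[y_j\Lambda^{ji}_wF].
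$$

Let $s_1,\dots,s_d$ be the eigenvalues of $S$. In its eigenbasis, $\Lambda_w^{ji}$ is a product of independent factors $\ell_{\pm\theta_n}$, where $\theta_n=w+\frac12\log s_n$ and $|\theta_n|\le1/10$. By (S1) and Hölder's inequality,

$$
\|y_j\Lambda^{ji}_w\|_{L^2(\mathbb P_i)}\le Ce^{C(\nu^2+dw^2)}. \tag{S7}
$$

*Step 1: orthogonal test functions.* Suppose that nodes $w_a\in[0,\epsilon]$ and weights $\lambda_a$ satisfy, for all $j\neq i$,

$$
\Big|g_{ji}(\epsilon)-\sum_a\lambda_ag_{ji}(w_a)\Big|\le\eta. \tag{S8}
$$

Put $\psi_{ji}=y_j\sum_a\lambda_a\Lambda^{ji}_{w_a}$, and let $\Psi$ be its norm in $L^2(\mathbb P_i)$. This norm does not depend on $i$ or $j$.

The function $\psi_{ji}$ depends only on $(x_j,x_i)$ and is odd in $x_j$. For fixed $i$, these functions are therefore orthogonal. Cauchy–Schwarz gives

$$
\frac1{p-1}\sum_{j\ne i}g_{ji}(\epsilon)\le\frac{\Psi\,(\mathbb E_iF^2)^{1/2}}{\sqrt{p-1}}+\eta.
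$$

The average of the left side over $i$ is $\mathbb E[y_JF]$. Substituting in (1) and maximizing over $\|F\|_2$ yields

$$
\mathrm{EV}(F)\le C(\Psi^2/p+\eta). \tag{S9}
$$

The single node $\epsilon$, with weight one, satisfies (S8) with $\eta=0$ for any $F$. Together with (S7), this proves the first assertion. It also proves (4) when $\mu^2\le D$.

*Step 2: extrapolation.* Assume $\mu^2>D$. We may also assume $\epsilon\le\rho/4$, since otherwise (4) is trivial for large $C$. Put $\delta=\sqrt{D/d}<\epsilon$, and take the Lagrange weights

$$
w_a=\frac{a\delta}{D},\qquad
\lambda_a=\prod_{b\ne a}\frac{\epsilon-w_b}{w_a-w_b},\qquad a=0,\dots,D.
$$

They reproduce the value at $\epsilon$ of every polynomial of degree at most $D$. They also satisfy

$$
\sum_a|\lambda_a|\le\Big(\frac{\epsilon D}{\delta}\Big)^D\frac{2^D}{D!}
\le\Omega:=\Big(\frac{4e^2\mu^2}{D}\Big)^{D/2}.
$$

Since $dw_a^2\le D$, (S7) gives $\Psi\le C\Omega e^{C(\nu^2+D)}$.

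After relabeling the rows, $g_{ji}(w)=\phi(w,\epsilon-w)$ in the notation of Lemma S2.1. The function $\tilde\phi(w,\epsilon-w)$ is holomorphic for $|w|\le\rho/2$. By (S2), $g_{ji}$ is therefore within

$$
CpB\{(2\epsilon/\rho)^D+e^{-pd}\}
$$

of a polynomial of degree $D$ on $[0,\epsilon]$. The second term can be absorbed into the first, because $\epsilon^D\ge(D/d)^{D/2}\ge e^{-d}$.

Thus (S8) holds with $\eta=C\Omega\,pB(CL^2\epsilon)^D$. Substitution in (S9) proves (4). ∎

### S3.2 Proof of Corollary 4.3

Choose $c_0$ so that the factor $e^{C\nu^2}$ in (4) is at most $p^{1/4}$.

For (a), fix an integer $D>4K$. Since $\epsilon\le d^{-1/2+o(1)}$, the right side of (4) is at most $p^{-3/4+o(1)}+d^{2K-D/2+o(1)}$, which tends to zero.

For (b), take $D=\lceil t\log p\rceil$. For sufficiently small $t=t(A)>0$ and large $p$, the prefactor in (4) is at most $p^{1/4}$. Also $CL^2\epsilon\le d^{-1/3}$. With $c_A=t/6$, the bound becomes

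$$
p^{-1/2}+p^{5/4-(t/6)\log d}.
$$

Since $d\to\infty$, this is at most $2p^{-1/2}$ for large $p$. ∎

## S4 Proofs for the heterogeneous background

In both parts of Theorem 4.4, we may symmetrize $F$. Let $\delta$ be the infimum in question, and assume $\delta>0$. By (1), every $u$ in the relevant family satisfies

$$
\mathbb E_uF^2\le C,\qquad \mathbb E_u[y_JF]\ge c\delta. \tag{S10}
$$

If $n$ rows have the same variance as row 1, counting row 1 itself, then symmetry and Bessel's inequality give

$$
|\mathbb E_u[y_1F]|\le C/\sqrt n. \tag{S11}
$$

### S4.1 A fixed active law

*Proof of Theorem 4.4(a).* Let $N=\lceil\log_2(p^2B)\rceil$. We may assume $8\epsilon N^2\le\rho$, since otherwise the claim is trivial. As $\epsilon\ge1/d$, this assumption implies $pBe^{-pd}\le C/p$.

Apply Lemma S2.1 with $S=I_d$. By (S2), each of the functions

$$
w\mapsto\phi(w,\epsilon),\qquad w\mapsto\phi(\epsilon,w)
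$$

is within $C/p$ of a polynomial of degree $N$ on $[-\rho/2,\rho/2]$.

For $-\rho/2\le w\le0$, the corresponding laws belong to $\mathcal U^0_\epsilon$. By (S10), both functions are bounded by $C$ there. Lemma S1.1(i) gives

$$
|\phi(\epsilon,\epsilon)-\phi(0,\epsilon)|+|\phi(\epsilon,\epsilon)-\phi(\epsilon,0)|
\le C(\epsilon N^2/\rho+1/p).
$$

At $(\epsilon,0)$, row 1 is active, so $\phi(\epsilon,0)\ge c\delta$. At $(0,\epsilon)$, it is one of $p-1$ identically distributed inactive rows, so $|\phi(0,\epsilon)|\le Cp^{-1/2}$. The triangle inequality proves the claim. ∎

### S4.2 Row-local layers

*Proof of Theorem 4.4(b).* Put $D=rm+\log(pdB)$, and let $\chi$ be the density of $N(0,1/(32D))$. Define

$$
u(t,w)=(t+w,\ t+\epsilon,\ \underbrace{t,\dots,t}_{m-2},\ \underbrace{-1,\dots,-1}_{p-m}),
\qquad
g(w)=\int\chi(t)\,\mathbb E_{u(t,w)}[y_1F]\,dt .
$$

For real $|w|\le1/10$, the growth condition gives, under $\mathbb P_{u(t,w)}$,

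$$
\|y_1\|_4\|F_\alpha\|_2\le Cb_\alpha\sqrt{pd}\,e^{2|t|}. \tag{S12}
$$

*Step 1: analytic continuation.* We show that $g$ extends holomorphically to $|w|\le1/10$, with $|g|\le e^{CD}$.

First consider a term $F_\alpha$ with query $j\ne1$, and condition on all rows except row 1. Then $y_1F_\alpha$ depends on $x_1$ only through its projection onto $E_{\alpha1}(x_j)+\mathbb R\beta$. Its expectation under $u(t,w)$ therefore equals its expectation under $u(t,0)$ with at most $r+1$ conditionally independent factors $\ell_w$ inserted.

Next consider a term with query 1, and substitute $t'=t+w$ in the integral. The law of row 1 no longer depends on $w$, and the weight becomes $\chi(t'-w)$. Rows $2,\dots,m$ are rescaled by $e^{-w}$ relative to $u(t',0)$. Given $x_1$, each enters through at most $r$ coordinates. The change of measure therefore inserts at most $r(m-1)$ conditionally independent factors $\ell_{-w}$.

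Both expressions are holomorphic in $w$. By (S1), the inserted products have $L^4$ norm at most $e^{Crm}$. Also

$$
|\chi(t-w)|\le e^{CD}\chi(t-\operatorname{Re}w).
$$

Hölder's inequality, (S12) and summation over $\alpha$ give $|g|\le e^{CD}$.

*Step 2: values on the real line.* If $|t|\le1/2$ and $w\in[-1/20,1/20]\setminus(0,2\epsilon)$, then $u(t,w)\in\mathcal U_\epsilon$. The same holds at $w=2\epsilon$. Row 2 is active for $w\le0$, and row 1 is active for $w\ge2\epsilon$.

By (S12), the range $|t|>1/2$ contributes at most $CB\sqrt{pd}\,e^{-2D}\le Ce^{-D}$ to $g$. Equations (S10) and (S11) now give $|g|\le C$ on $[-1/20,1/20]\setminus(0,2\epsilon)$, together with

$$
g(2\epsilon)\ge c\delta-Ce^{-D},\qquad |g(0)|\le Cm^{-1/2}+Ce^{-D}.
$$

*Step 3: crossing the gap.* By Step 1 and (S2), $g$ is within $e^{-D}$ of a real polynomial of degree $N\le CD$ on $[-1/20,1/20]$. If $8\epsilon N>1/20$, the claim is trivial. Otherwise, Lemma S1.1(ii) gives

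$$
|g(2\epsilon)-g(0)|\le C(\epsilon D+e^{-D}).
$$

Since $e^{-D}\le m^{-1/2}$, we conclude that $\delta\le C(m^{-1/2}+\epsilon D)$. ∎

## S5 Proof for the dependent background

### S5.1 An identity for every standard head

For a finite multiset $A$, write

$$
\operatorname{att}(q,A)=\frac{\sum_{a\in A}e^{\langle q,a\rangle}a}{\sum_{a\in A}e^{\langle q,a\rangle}}
=\nabla_q\log\sum_{a\in A}e^{\langle q,a\rangle}.
$$

For a sum of multisets, the sum of exponentials factorizes. Therefore

$$
\operatorname{att}(q,A_0+\dots+A_m)=\sum_{i=0}^m\operatorname{att}(q,A_i)
\qquad\text{for every }q. \tag{S13}
$$

### S5.2 Proof of Theorem 4.5

*Step 1: the distribution.* Let $e_0,\dots,e_m,f_0,\dots,f_m$ be distinct coordinate vectors, and take $\beta=f_m$. For $i\in[m]$, draw $\omega_i=(t_i,b_i,b_i')$ independently and uniformly from $\{0,1\}\times\{\pm1\}^2$.

Each $\omega_i$ defines two *items*: the upper item $(t_i+1,b_i)$ and the lower item $(t_i,b_i')$. Let

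$$
A_i=\{\,\ell e_i+\sigma f_{i-1}+\sigma b f_i:\ (\ell,b)\text{ is an item of }\omega_i,\ \sigma=\pm1\,\}.
$$

Let $A_0$ consist of one copy of $f_0+e_0$ and $p/4^m-1$ copies of $f_0$. The rows of $X$ are the $p$ elements of $A_0+\dots+A_m$ in uniformly random order. Their entries lie in $\{-2,\dots,2\}$.

Consider the row built from $a_0\in A_0$, items $(\ell_i,\tilde b_i)$ and signs $\sigma_i$. With the convention $\sigma_0\tilde b_0=1$, its squared length is

$$
\mathbf 1\{a_0=f_0+e_0\}+\sum_{i=1}^m\ell_i^2+\sum_{i=1}^m(\sigma_{i-1}\tilde b_{i-1}+\sigma_i)^2+1 .
$$

This integer has a unique maximizer. It takes $a_0=f_0+e_0$, all the upper items, and $\sigma_i=\sigma_{i-1}\tilde b_{i-1}$. Declare that row active. Then

$$
y_J=b_1b_2\cdots b_m .
$$

For $F^\star$, we have $1-\kappa_J\le p^{-3}$, and every $y_k$ equals $\pm1$. Hence $\mathrm{EV}(F^\star)\ge1-4p^{-6}$.

*Step 2: a subspace containing all standard layers.* Let $\mathcal H$ be the eight-dimensional space of functions of one $\omega=(t,b,b')$, with the uniform inner product. Define the subspace

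$$
U=\{\,\zeta(t+1,b)+\zeta(t,b'):\ \zeta:\{0,1,2\}\times\{\pm1\}\to\mathbb R\,\}.
$$

Symmetrize $F$, so that $v_{hj}=v_h$. By (S13),

$$
F=\sum_{i=0}^m\ \sum_{\text{rows }x}\ \sum_{h=1}^R\big\langle v_h,\operatorname{att}(W_h^\top x,A_i)\big\rangle .
$$

Fix $i\ge1$. For each $l\ne i$, the $i$th summand depends on $\omega_l$ only through the item used by the query $x$. The sum over rows applies the same function to both items and adds the results. Expanding that function in products shows that the $i$th summand lies in

$$
U^{\otimes(i-1)}\otimes\mathcal H\otimes U^{\otimes(m-i)}.
$$

Since $A_0$ is deterministic, the summand $i=0$ lies in $U^{\otimes m}$. Thus, whatever its heads and weights, $F$ belongs to the orthogonal direct sum

$$
\mathcal V=U^{\otimes m}\oplus\bigoplus_{i=1}^mU^{\otimes(i-1)}\otimes U^\perp\otimes U^{\otimes(m-i)} .
$$

*Step 3: projecting the signal.* The projection of the function $b$ onto $U$ is

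$$
\hat b=\frac{t+1}{2}\,b+\frac t2\,b' .
$$

To check this, note first that $\hat b\in U$, with $\zeta(\ell,b)=\ell b/2$. Every element of $U$ is a function of $t$ plus a function of the form $\psi(t+1)b+\psi(t)b'$. The residual $b-\hat b$ is orthogonal to functions of $t$. Its inner product with the second part is

$$
\mathbb E\Big[\frac{1-t}{2}\,\psi(t+1)-\frac t2\,\psi(t)\Big]=\frac{\psi(1)}4-\frac{\psi(1)}4=0.
$$

Hence $\|\hat b\|_2^2=\mathbb E[b\hat b]=3/4$ and $\|b-\hat b\|_2^2=1/4$. The projection of $y_J=b^{\otimes m}$ onto $\mathcal V$ therefore has squared norm

$$
\Big(\frac34\Big)^m+\frac m4\Big(\frac34\Big)^{m-1}=\Big(1+\frac m3\Big)\Big(\frac34\Big)^m .
$$

Since $\mathbb Ey_J^2=1$, no element of $\mathcal V$ has a larger explained fraction. ∎
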